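\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Counting and Sampling Matroid Bases on Infinite Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The elements of a matroid of rank $r$ arrive one at a time, possibly forever.
We want to estimate the number of bases among the elements seen so far, and to output a random one.
An element that looks negligible now can belong to almost every basis later, so the usual rule of discarding unlikely elements is not safe.
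We determine the worst-case memory for both tasks up to logarithmic factors.
Our algorithm uses independence queries and stores $O(r^2 \log r/\epsilon^2)$ weighted elements, however long the stream is.
At any fixed time it gives a $(1\pm\epsilon)$-estimate of the count with probability $2/3$.
With $O(r^2\log r/\delta)$ elements it gives a basis within total variation distance $\delta$ of uniform.
Conversely, counting needs $\Omega(r^2/(\epsilon^2\log^2(r/\epsilon)))$ bits when $2^{-cr}\le\epsilon\le c$ for a small constant $c$, and sampling to distance $1/3$ needs $\Omega(r^2/\log^2 r)$ bits.
Both lower bounds hold for matroids of polynomial size that are known in advance.
We also treat distributions on $r$-sets with log-concave generating polynomial, given by a value oracle and a starting set.
Offline these are as easy as matroids.
In one pass and at constant error, $O(r2^r)$ elements suffice and $\Omega(2^r)$ bits are necessary.
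\end{abstract}

\section{Introduction}

Reservoir sampling~\cite{Vit85} keeps a uniformly random $r$-subset of an endless stream while storing $r$ elements.
Braverman, Feldman, Lang, Rus and Statman~\cite{BFLRS20} extended it to a distribution that changes as the stream arrives.
They sample the rows of a growing matrix by leverage score, and obtain a coreset for SVD whose size does not depend on the number of rows.
Their sampler deletes a row once its score falls below a random threshold.
This is safe because a leverage score never increases when rows are added.

A leverage score is the probability that a row belongs to a random basis, when bases are drawn in proportion to squared volume.
Suppose that we draw the basis \emph{uniformly} instead.
This makes sense in any matroid, and covers random forests of a given size and random information sets of a linear code.
The inclusion probabilities are now no longer monotone, because matroids can have positively correlated elements~\cite{HSW22}.
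Does finite memory still suffice on an infinite stream, and if so, how much is needed?

We show that it suffices, and that the price of losing monotonicity is a factor of about $r$.
In all statements, the stream is fixed before the algorithm's coins are tossed, and the guarantee is for each fixed prefix.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that distinct elements of a matroid of rank at most $r$ arrive in a stream.
\begin{enumerate}
\item[(a)] An algorithm that makes independence queries on its stored elements, and never holds more than $O(r^2\log(2r)/\epsilon^2)$ weighted elements, estimates the number of bases of the prefix within $1\pm\epsilon$ with probability $2/3$.
With $O(r^2\log(2r)/\delta)$ elements it outputs a basis within total variation distance $\delta$ of uniform.
\item[(b)] There is a constant $c>0$ such that the following holds for all large $r$.
For $2^{-cr}\le\epsilon\le c$, there is a matroid of rank $r$ on $\mathrm{poly}(r/\epsilon)$ elements for which this counting task needs $\Omega(r^2/(\epsilon^2\log^2(r/\epsilon)))$ bits.
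There is a matroid of rank $r$ on $\mathrm{poly}(r)$ elements for which sampling with $\delta=1/3$ needs $\Omega(r^2/\log^2r)$ bits.
Both bounds hold even if the algorithm knows the matroid in advance.
\end{enumerate}
\end{theorem}

On a ground set of size $\mathrm{poly}(r/\epsilon)$, a stored element and its weight take $O(\log(r/\epsilon))$ bits.
The two parts therefore match up to logarithmic factors, for counting and for sampling with constant $\delta$.
For a stream of rows in $\mathbb{R}^d$, part (a) gives a nearly uniform basis of the row space from $O(d^2\log d)$ stored input rows.

The known polynomial-time algorithms for general matroid bases work for every distribution whose generating polynomial is log-concave~\cite{ALOV19,ALOVV21,AD20}.
One might expect the same here.
In a stream, however, the two classes are exponentially far apart.

\begin{theorem}\label{thm:lcintro}
Let $\mu$ be a nonnegative weight function on $r$-sets, $r\ge2$, whose generating polynomial is log-concave on every prefix of the stream.
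Suppose that $\mu$ can be evaluated on stored elements and is positive on the set of the first $r$ elements.
Then $O(r2^r)$ weighted elements suffice to estimate the total weight within a factor $2$ with probability $2/3$, and to sample within total variation distance $1/3$.
For large $r$ and $n\ge2r$, either task needs $\Omega(\min\{n,2^r\})$ bits on streams of length at most $n$.
\end{theorem}

We do not claim that the matroids in Theorem~\ref{thm:main}(b) are representable.
For explicit binary matroids we prove a weaker sampling lower bound of $\Omega(r^{1.26})$ bits (Theorem~\ref{thm:binary}).
We leave open the right exponent for linear matroids, and in particular for rows over $\mathbb{R}$.

\section{Prior Work}

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Target & One Pass & Elements Kept (Constant Error)\\
\hline
\cite{Vit85} & uniform $r$-subset & Yes & $r$\\
\cite{BFLRS20} & SVD coreset in $\mathbb{R}^r$ & Yes & $O(r\log^2r)$\\
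\cite{DPPR17} & spanning trees & No & $O(r^{3/2})$\\
\cite{ALV22} & strongly Rayleigh & No & $O(r)$ per round\\
\cite{AD20} & log-concave & No & $O(r^2)$ per round\\
Theorem~\ref{thm:main} & matroid bases & Yes & $O(r^2\log r)$, needs $\widetilde\Omega(r^2)$ bits\\
Theorem~\ref{thm:lcintro} & log-concave & Yes & $O(r2^r)$, needs $\Omega(2^r)$ bits\\
\hline
\end{tabular}
\end{center}

The closest results are on \emph{domain sparsification}, where one samples a small pool of elements and then works inside the pool.
Anari and Derezi\'nski~\cite{AD20} use pools of size $O(r^2)$ for all log-concave distributions.
Anari, Liu and Vuong~\cite{ALV22} use polylogarithmically many pools of size $O(r)$ for strongly Rayleigh distributions, whose marginals are monotone.
Both methods draw the pools from estimates of the \emph{final} marginals, and a one-pass algorithm does not have these when it must discard an element.
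We know of no earlier one-pass bounds for counting or sampling the bases of a general matroid.
Kale~\cite{Kale18} proved an $\Omega(r^2)$ streaming lower bound for a different problem, matroid center.
It uses partition matroids, for which our sampling problem needs only $r$ elements.

Several of our tools are borrowed.
Repeated thinning of a stored sample goes back to Kelner and Levin~\cite{KL13}, and its martingale analysis to Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS17}.
Random sampling in matroids according to density is due to Karger~\cite{Kar98}; see also Quanrud~\cite{Qua24}.
Bounding a sampled partition function through log-concavity follows~\cite{AD20}.
Our hard matroids are similar in spirit to the matroids that Balcan and Harvey~\cite{BaH18} build from expanders.
The decoding step for counting is a reconstruction argument in the style of Dinur and Nissim~\cite{DN03}.
Lemma~\ref{lem:growth} is a case of the reverse Khovanskii--Teissier inequality for Lorentzian polynomials of Hu and Xiao~\cite{HX23}, and we include its short proof.

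\section{Our Techniques}

When memory is full, our algorithm picks a stored element and tosses a coin.
On heads it doubles the element's weight, and on tails it deletes the element.
The weighted number of bases is affine in each weight, so this is a fair bet whatever arrives later.
The question is which element to bet on.

For matroids we pick the element of least \emph{load}, which is its weight divided by its strength in the principal partition.
Loads sum to the rank, like marginals.
The marginal of an element can be $r$ times its load, and using only this would cost $r^3$ memory.
Our main inequality shows that few elements can be so extreme at the same time, which brings the cost down to $r^2\log r$.

The lower bound rests on the opposite phenomenon: almost $r^2$ elements can each be extreme at \emph{different} times.
Take $\ell$ parallel classes of size $w$ in rank $\ell$, and one more element in general position.
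The odds that this element lies in a random basis are $\ell/w$, although there are $\ell w$ elements in all.
We build one matroid of rank about $\ell\log\ell$ in which each of about $\ell^2$ elements plays this special role after a suitable contraction.
The end of the stream selects the contraction, so the algorithm must remember all of them.

Section~\ref{sec:marginals} proves the main inequality, and Section~\ref{sec:stream} analyzes the algorithm.
Section~\ref{sec:lower} proves the lower bounds for matroids.
Section~\ref{sec:lc} treats log-concave distributions.

\section{Preliminaries}

\textbf{Notation:}
For a vector $z$ and a set $A$, write $z(A)=\sum_{i\in A}z_i$ and $z^A=\prod_{i\in A}z_i$.
The rank function is $\rk$, and $\rk_F(A)=\rk(A\cup F)-\rk(F)$ is the rank after contracting $F$.
Loops are discarded on arrival.
For a matroid on a finite set $E$, let
$$g(z)=\sum_{S\text{ a basis}}z^S,\qquad Z=g(\one),\qquad p_i=\frac{\partial_ig(\one)}{Z}.$$
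Thus $p_i$ is the \emph{marginal} of $i$, the probability that a uniform basis contains it.

\begin{definition}[Memory in Bits]
An algorithm uses $s$ bits if it carries at most $s$ bits from one arrival to the next.
Its computation, its random bits and its position in the stream are free.
\end{definition}

\begin{fact}[\cite{AOV18}]\label{fact:lc}
For every matroid, $\ln g$ is concave on the nonnegative orthant.
In particular, $g(z)\le Z\exp(\sum_ip_i(z_i-1))$ for all $z\ge0$.
\end{fact}

\begin{fact}[Principal Partition, \cite{Edm70,Fuj80}]\label{fact:pp}
Give the elements of a loopless matroid positive weights $y$.
There are flats $\emptyset=F_0\subsetneq\dots\subsetneq F_J=E$ and numbers $\kappa^{(1)}>\dots>\kappa^{(J)}>0$ with the following properties.
For $i\in F_j\setminus F_{j-1}$, put $\kappa_i=\kappa^{(j)}$ and $x_i=y_i/\kappa_i$.
\begin{enumerate}
\item[(i)] $y(A)\le\kappa^{(j)}\rk_{F_{j-1}}(A)$ for every $A\subseteq E\setminus F_{j-1}$.
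\item[(ii)] There is a random basis $B$ with $\Pr(i\in B)=x_i$ for all $i$, such that $B\cap F_j$ always spans $F_j$ for all $j$.
\end{enumerate}
\end{fact}

The flat $F_j$ is the largest set $F\supsetneq F_{j-1}$ that maximizes $y(F\setminus F_{j-1})/\rk_{F_{j-1}}(F)$, and $\kappa^{(j)}$ is this maximum.
We call $\kappa_i$ the \emph{strength} of $i$ and $x_i$ its \emph{load}.
By (ii), $x(A)\le\rk(A)$ for all $A$, with equality for $A=F_j$, and a coloop has load $1$.

The next fact is the usual consequence of Fano's inequality.

\begin{fact}\label{fact:index}
Let $b$ be uniform in $\{0,1\}^N$.
Suppose that the bits of $b$ can be guessed from an $s$-bit message and shared randomness, with average error probability at most a constant $\beta<1/2$.
Then $s=\Omega(N)$.
\end{fact}

\section{Bounding the Marginals}\label{sec:marginals}

In this section the matroid has rank at most $r$, and strengths are taken with unit weights, so $x_i=1/\kappa_i$.

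\begin{theorem}\label{thm:ineq}
For every element, $p_i\kappa_i\le r$.
Moreover, $\sum_ip_i^2\kappa_i\le30\,r\ln(\eu r)$.
\end{theorem}

The first bound alone gives only $r^2$ for the sum.
To do better, we bound the probability that a uniform basis $S$ contains several given elements.

\begin{lemma}\label{lem:exchange}
For every set $T$ of $k\ge1$ elements, $\Pr(T\subseteq S)\le\binom rk x^T$.
\end{lemma}
\begin{proof}
Let $R$ be disjoint from $T$ and such that $R\cup T$ is a basis.
Let $g_R$ be the basis polynomial of the contraction by $R$.
We claim that $g_R(\one)\ge\kappa^T$.

Draw $B$ as in Fact~\ref{fact:pp}(ii), and set $v_i=\kappa_i$ for $i\in B$ and $v_i=0$ otherwise.
Then $\E v=\one$.
Since $B\cap F_j$ spans $F_j$, we have $\rk_R(B\cap F_j)=\rk_R(F_j)\ge|T\cap F_j|$.
So the greedy algorithm, run on $B$ in order of decreasing strength, finds a basis $T'\subseteq B$ of the contraction with $|T'\cap F_j|\ge|T\cap F_j|$ for all $j$.
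Hence $g_R(v)\ge\kappa^{T'}\ge\kappa^T$ for every outcome of $B$.
Fact~\ref{fact:lc} and Jensen's inequality give $\ln g_R(\one)\ge\E\ln g_R(v)\ge\ln\kappa^T$, which is the claim.

Now count the pairs $(R,S')$ in which $R$ is as above and $S'\supseteq R$ is a basis.
There are $Z\Pr(T\subseteq S)$ choices of $R$, and each lies in $g_R(\one)\ge\kappa^T$ bases.
Each basis $S'$ contains at most $\binom rk$ such sets $R$.
Therefore $Z\Pr(T\subseteq S)\,\kappa^T\le Z\binom rk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The first bound is Lemma~\ref{lem:exchange} with $k=1$.
For $1\le t\le r$, let $H_t=\{i:p_i\kappa_i\ge t\}$ and $m=p(H_t)$.
We claim that $m\le30r/t$.
This is clear if $m<1$, so let $k=\lfloor m\rfloor\ge1$.

We have $\binom ak\ge a-k+1$ for all integers $a\ge0$, and $\E|S\cap H_t|=m$.
We also have $x(H_t)\le m/t$.
Lemma~\ref{lem:exchange} gives
$$1\le\E\binom{|S\cap H_t|}{k}\le\binom rk\frac{x(H_t)^k}{k!}\le\left(\frac{\eu^2rm}{tk^2}\right)^k.$$
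Since $k\ge m/2$, it follows that $m\le4\eu^2r/t\le30r/t$.
Finally,
$$\sum_ip_i^2\kappa_i=\int_0^rp(\{i:p_i\kappa_i\ge t\})\,dt\le r+30r\ln r.\qedhere$$
\end{proof}

\section{Streaming Algorithm}\label{sec:stream}

Algorithm~\ref{alg:main} keeps a set $R$ with weights $y$, and we put $y_i=0$ outside $R$.
In this section the \emph{score} of an element is its load in the restriction to $R$ with weights $y$.

\begin{algorithm}
\caption{Input: capacity $L\ge r$, a stream of elements}\label{alg:main}
\begin{algorithmic}[1]
\State $R\gets\emptyset$
\For{each element $a$ of the stream}
  \State add $a$ to $R$ with weight $y_a\gets1$
  \While{$|R|>L$}
    \State $i\gets$ an element of $R$ of least score \Comment{ties go to the earliest}\label{line:pick}
    \State toss a fair coin; on heads set $y_i\gets2y_i$, and on tails delete $i$ from $R$\label{line:toss}
  \EndWhile
  \State \textbf{report} $\widehat Z=g(y)$, and a basis $S\subseteq R$ drawn with probability $y^S/g(y)$
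\EndFor
\end{algorithmic}
\end{algorithm}

The scores sum to at most $r$, so the element chosen on Line~\ref{line:pick} has score at most $r/(L+1)<1$.
It is not a coloop of $R$, and so $R$ always spans the prefix.
The algorithm never holds more than $L+1$ elements.

An arrival causes at most two tosses in expectation, and loads can be computed in polynomial time by submodular minimization.
The reported values depend only on the weighted matroid on $R$.
We analyze their exact versions; they can be approximated in polynomial time by~\cite{ALOV19}.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1)$, $\Lambda=240\,r\ln(\eu r)/\eta$ and $L=\lceil8\Lambda r\rceil$.
For every fixed prefix and every $\epsilon>0$,
$$\Pr\big(|\widehat Z-Z|>\epsilon Z\big)\le\eta/\epsilon^2+\eta,$$
and the reported basis is within total variation distance $2\eta$ of uniform.
\end{theorem}

Taking $\eta=\epsilon^2/6$ or $\eta=\delta/2$ gives Theorem~\ref{thm:main}(a).

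Fix the prefix $E$.
From now on $g$, $Z$, $p_i$, $\kappa_i$ and $F_j$ refer to $E$ with unit weights.
At any moment, let $z$ be the vector that equals $y$ on the elements that have arrived, and equals $1$ on the rest of $E$.
It starts at $\one$ and changes only on Line~\ref{line:toss}.

Let the \emph{cap} $c_i$ be the largest power of two that is at most $\max\{1,\kappa_i/\Lambda\}$.
Then $c_i>\kappa_i/(2\Lambda)$, and so $\sum_i1/c_i\le2\Lambda r$.
A \emph{violation} occurs when Line~\ref{line:pick} chooses an element with $z_i=c_i$.
For the analysis, we stop the process at the first violation, before the toss, or else at the end of the prefix.
For the rest of this section $z$ is the stopped vector.
Note that $z\le c$ and $g(z)>0$.

The first lemma compares $z$ with an independent sample.
Let $\xi$ have independent coordinates, with $\xi_i=c_i$ with probability $1/c_i$ and $\xi_i=0$ otherwise.

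\begin{lemma}\label{lem:convex}
$\E\Phi(z)\le\E\Phi(\xi)$ for every convex function $\Phi$.
For all sets $S$ and $S'$, we have $\E z^S=1$ and $\E[z^Sz^{S'}]\ge1$.
\end{lemma}
\begin{proof}
Give each element its own sequence of coins.
Set $\xi_i=c_i$ if the first $\log_2c_i$ coins of $i$ are all heads, and $\xi_i=0$ otherwise.
The stopped process reads at most $\log_2 c_i$ coins of $i$.
Given the coins it has read, the others are still fair and independent, so the conditional mean of $\xi$ is $z$.
Jensen's inequality gives the first claim.

Each toss changes one coordinate and preserves its mean, and the number of tosses is bounded.
The function $z^S$ is affine in each coordinate, and $z^Sz^{S'}$ is convex in each coordinate.
This gives the other two claims.
\end{proof}

A violation forces some part of the matroid to look much denser than it is.
To measure this, define the convex function
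$$\rho_j(v)=\max_{\emptyset\ne A\subseteq E\setminus F_{j-1}}\frac{v(A)}{\kappa^{(j)}\rk_{F_{j-1}}(A)}.$$
By Fact~\ref{fact:pp}(i), $\rho_j(\one)\le1$.

\begin{lemma}\label{lem:dense}
If a violation occurs at $i\in F_j\setminus F_{j-1}$, then $\rho_j(z)\ge4$.
\end{lemma}
\begin{proof}
Consider the principal partition of $R$ under $y$ at that moment, with loads $x'$.
The load of $i$ is at most $r/L$, so its strength is at least $c_iL/r\ge4\kappa^{(j)}$.
Let $G$ be the first flat of this partition that contains $i$.
Then $z\ge4\kappa^{(j)}x'$ on $G$.
With $F=F_{j-1}$, submodularity gives
$$x'(G\setminus F)\ge\rk(G)-\rk(G\cap F)\ge\rk_F(G\setminus F).$$
The set $A=G\setminus F$ contains $i$, and it shows that $\rho_j(z)\ge4$.
\end{proof}

The next lemma takes a union bound only over flats spanned by sampled elements.
This is what removes the dependence on the length of the stream.

\begin{lemma}\label{lem:violation}
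A violation occurs with probability at most $r\eu^{-\Lambda}\le\eta$.
\end{lemma}
\begin{proof}
There are at most $r$ values of $j$.
Fix one, and write $F=F_{j-1}$ and $\kappa=\kappa^{(j)}$.
If $\kappa\le\Lambda$, then all caps outside $F$ equal $1$, and so $\rho_j(z)\le1$.
Assume that $\kappa>\Lambda$, so that $c_i\le\kappa/\Lambda$ outside $F$.
By Lemmas~\ref{lem:convex} and~\ref{lem:dense} and Markov's inequality, it suffices to prove that $\E(\rho_j(\xi)-3)_+\le\eu^{-\Lambda}$.

For a set $I$ that is independent after contracting $F$, let $G_I\subseteq E\setminus F$ be its closure in the contraction.
If $|I|=k$, then $|G_I|\le k\kappa$ by Fact~\ref{fact:pp}(i).

Suppose that $\rho_j(\xi)=3+u$ with $u>0$.
The maximum is attained by a set inside the support of $\xi$.
Let $I$ be a basis of that set in the contraction, and let $k=|I|\ge1$.
Then $\xi(G_I)\ge(3+u)k\kappa$ and $\xi(I)\le k\kappa/\Lambda$, so
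$$u\le\eu^{\Lambda ku}\le\exp\Big(k-3\Lambda k+\frac\Lambda\kappa\,\xi(G_I\setminus I)\Big).$$
We bound $(\rho_j(\xi)-3)_+$ by the sum of the right side over all nonempty independent sets $I$ in the support of $\xi$.

Each $\Lambda\xi_i/\kappa$ lies in $[0,1]$ and has mean $\Lambda/\kappa$, so its exponential has mean at most $\exp((\eu-1)\Lambda/\kappa)$.
The coordinates in $I$ are independent of those in $G_I\setminus I$.
So the term for $I$ has mean at most $\eu^{k-1.28\Lambda k}\prod_{i\in I}1/c_i$.
Using $\sum_i1/c_i\le2\Lambda r$ and $\Lambda\ge240r$,
$$\E(\rho_j(\xi)-3)_+\le\sum_{k\ge1}\frac{(2\eu\Lambda r\,\eu^{-1.28\Lambda})^k}{k!}\le\eu^{-\Lambda}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:variance}
$\E g(z)=Z$ and $\E g(z)^2\le(1+\eta)Z^2$.
\end{lemma}
\begin{proof}
The mean follows from $\E z^S=1$.
By Fact~\ref{fact:lc} and Lemma~\ref{lem:convex},
$$\frac{\E g(z)^2}{Z^2}\le\E\exp\Big(2\sum_ip_i(z_i-1)\Big)\le\prod_i\E\exp\big(2p_i(\xi_i-1)\big).$$
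A factor with $c_i=1$ equals $1$.
Otherwise $c_i\le\kappa_i/\Lambda$, and Theorem~\ref{thm:ineq} gives $|2p_i(\xi_i-1)|\le2r/\Lambda\le1$.
Since $\eu^u\le1+u+u^2$ for $|u|\le1$, and $\operatorname{Var}\xi_i\le c_i$, the factor is at most $\exp(4p_i^2\kappa_i/\Lambda)$.
By Theorem~\ref{thm:ineq}, the product is at most $\eu^{\eta/2}\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If there is no violation, then $z$ is the final vector $y$.
The bound on $\widehat Z$ follows from Lemmas~\ref{lem:violation} and~\ref{lem:variance} and Chebyshev's inequality.

For sampling, let $\pi(S)=\E[z^S/g(z)]$.
By Lemma~\ref{lem:violation}, the law of the reported basis is within $\eta$ of $\pi$.
Put $a_S=\E[z^Sg(z)]/Z$, which is at least $1$ by Lemma~\ref{lem:convex}.
Cauchy--Schwarz gives $1=(\E z^S)^2\le\pi(S)\,Za_S$.
So the distance from $\pi$ to the uniform distribution is
$$\sum_S\Big(\frac1Z-\pi(S)\Big)_+\le\frac1Z\sum_S\Big(1-\frac1{a_S}\Big)\le\frac1Z\sum_S(a_S-1)=\frac{\E g(z)^2}{Z^2}-1\le\eta.\qedhere$$
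\end{proof}

Without a violation, every weight is a power of two that is at most $|E|$.
Aborting when a weight exceeds the size of the ground set therefore keeps the guarantee, and gives the bound in bits stated after Theorem~\ref{thm:main}.

\section{Lower Bound for Matroids}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b).
The stream will consist of a set $A$ that encodes $N$ bits, followed by a large set $Y$ of smaller rank.
The first lemma says that appending $Y$ acts like contracting it.
Call a basis $B$ of $A\cup Y$ \emph{full} if $B\cap Y$ spans $Y$.

\begin{lemma}\label{lem:full}
Let $A$ and $Y$ be disjoint, with $|A|=N$ and $\rk(A\cup Y)=r$.
Suppose that every independent subset of $Y$ that does not span $Y$ can be extended by an element of $Y$ in at least $2rN^2$ ways.
Then the number of bases that are not full is at most $1/N$ times the number of full bases.
\end{lemma}
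\begin{proof}
Let $n_j$ count the bases with $j$ elements in $Y$.
Take such a basis $B$ with $j<\rk(Y)$, and an element $y\in Y$ that extends $B\cap Y$.
Some basis $B'=B+y-a$ with $a\in A$ contains $(B\cap Y)+y$.
The pair $(B,y)$ is determined by $B'$, by $y\in B'$ and by $a$.
Hence $2rN^2n_j\le rNn_{j+1}$, and we sum a geometric series.
\end{proof}

Next we show how to make a matroid out of a large family of sets, which we call \emph{lines}.
Let $\nu(A)$ be the number of lines disjoint from $A$, counted with multiplicity.

\begin{lemma}\label{lem:matroid}
Let $r\ge4$, and suppose that
\begin{equation}\label{eq:D}
\nu(A)\le r/10\quad\text{whenever }|A|\ge r/2.
\end{equation}
Call $A$ \emph{bad} if $|A|\ge r/2$ and $|A|+\nu(A)>r$.
Then the sets with no bad subset are the independent sets of a matroid of rank at most $r$.
\end{lemma}
\begin{proof}
The function $f=r-\nu$ is a coverage function plus a constant, so it is monotone and submodular.
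Let $C$ be a minimal bad set.
By~\eqref{eq:D}, $|C|>0.9r$.
For $i\in C$, the set $C-i$ has at least $r/2$ elements and is not bad.
So $|C|-1\le f(C-i)\le f(C)<|C|$, and $f(C)=|C|-1$.

We check the circuit elimination axiom.
Let $C_1\ne C_2$ be minimal bad sets, let $i\in C_1\cap C_2$, and put $U=(C_1\cup C_2)-i$.
If $|U|>r$, then $U$ is bad.
Otherwise $|C_1\cap C_2|>1.8r-(r+1)\ge r/2$.
This intersection is a proper subset of $C_1$, so it is not bad, and $f(C_1\cap C_2)\ge|C_1\cap C_2|$.
Then
$$f(U)\le f(C_1)+f(C_2)-f(C_1\cap C_2)\le|C_1\cup C_2|-2=|U|-1.$$
Since $|U|\ge|C_1|\ge r/2$, the set $U$ is bad in this case too.
\end{proof}

\paragraph{The construction.}
Let $m\ge1$ be an integer, let $\ell=\lfloor r/(160\ln(rm))\rfloor$, and let $K$ be an integer with $\ell^2/101\le K\le\ell^2$.
We assume that $\ell$ exceeds a large absolute constant.
This holds when $r$ is large and $m\le2^{2cr}$, with $c$ small enough.

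Take $N=Km$ \emph{points}, divided into $K$ \emph{groups} of size $m$.
Each point $x$ gives two elements, $(x,0)$ and $(x,1)$.
Each group $G$ has $200N$ \emph{queries}.
A query $q$ of $G$ has a string $h_q\in\{0,1\}^G$, a set $Y_q$ of $r+2rN^2$ new elements, and $\ell$ lines.
Its lines are filled as follows.
\begin{itemize}
\item Each point $x\notin G$ is assigned to one of the $\ell$ lines, which receives both $(x,0)$ and $(x,1)$.
Let $w_{q,j}$ be the number of points assigned to line $j$.
\item For $x\in G$, the element $(x,h_q(x))$ lies in all $\ell$ lines, and the other element of $x$ lies in none.
\item The elements of $Y_q$ lie in none of these lines.
The elements of $Y_{q'}$, for every $q'\ne q$, lie in all of them.
\end{itemize}
The ground set has $\mathrm{poly}(rm)$ elements.
For $b\in\{0,1\}^G$, let $a_q(b)$ be the number of coordinates on which $b$ agrees with $h_q$.

\begin{lemma}\label{lem:random}
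The strings and assignments can be chosen so that~\eqref{eq:D} holds, together with the following.
\begin{enumerate}
\item[(i)] $w_{q,j}\ge(N-m)/(2\ell)$ for all $q$ and $j$.
\item[(ii)] If $b,b'\in\{0,1\}^G$ differ in at least $m/10$ coordinates, then $|a_q(b)-a_q(b')|\ge\sqrt m/7$ for at least one tenth of the queries of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all bits of the strings and all assignments uniformly and independently.

A set that meets some $Y_q$ misses at most $\ell\le r/10$ lines.
Any other set of size at least $r/2$ contains $t=\lceil r/4\rceil$ elements that come from distinct points.
Fix $t$ such elements and $u=\lceil r/10\rceil$ lines, of which $u_q$ belong to query $q$.
If $u_q\ge1$, a given element avoids these $u_q$ lines with probability $1-u_q/\ell$ or $1/2$.
Both values are at most $\eu^{-u_q/(2\ell)}$.
These events are independent over points and queries.
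There are at most $200N^2\ell$ lines, and $u\le t$, so~\eqref{eq:D} fails with probability at most
$$(2N)^t(200N^2\ell)^u\,\eu^{-tu/(2\ell)}\le\big(400N^3\ell\,\eu^{-r/(20\ell)}\big)^t\le\big(400r^7m^3(rm)^{-8}\big)^t\le1/4.$$

Each $w_{q,j}$ is binomial with mean $(N-m)/\ell\ge\ell m/200$.
By a Chernoff bound, (i) fails with probability at most $200\ell^5m\,\eu^{-\ell m/1600}\le1/4$.

For (ii), $a_q(b)-a_q(b')$ is a sum of $d\ge m/10$ independent signs.
Its fourth moment is at most $3d^2$.
By the Paley--Zygmund inequality, its absolute value is at least $\sqrt d/2\ge\sqrt m/7$ with probability at least $3/16$.
By Hoeffding's inequality over the $200N$ queries, (ii) fails with probability at most $K4^m\eu^{-3N}\le1/4$.
\end{proof}

Fix such a choice, and take the matroid of Lemma~\ref{lem:matroid}.
A string $b\in\{0,1\}^N$ is encoded by the set $A_b$ of all elements $(x,b_x)$.
Let $\sigma_k$ be the $k$th elementary symmetric polynomial, and put
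$$\theta_q=\sum_j\frac1{w_{q,j}},\qquad f_q(a)=\sum_{k\ge0}\binom ak\,\sigma_k\Big(\frac1{w_{q,1}},\dots,\frac1{w_{q,\ell}}\Big).$$

\begin{lemma}\label{lem:count}
Let $q$ be a query of $G$.
The set $A_b\cup Y_q$ has rank $r$ and satisfies the hypothesis of Lemma~\ref{lem:full}.
It has $W_q\,f_q(a_q(b|_G))$ full bases, where $W_q>0$ does not depend on $b$.
The $k$th term of $f_q$ accounts for the full bases with $k$ elements from $G$.
\end{lemma}
\begin{proof}
A nonempty subset of $Y_q$ misses exactly the $\ell$ lines of $q$.
So it is independent exactly when it has at most $r-\ell$ elements, and each smaller subset has at least $2rN^2$ extensions.

Let $Y'\subseteq Y_q$ have $r-\ell$ elements, and let $D\subseteq A_b$ have $\ell$ elements.
Every subset of $Y'\cup D$ of size at least $r/2$ meets $Y'$, so it can miss only lines of $q$.
For $D'\subseteq D$, let $\Gamma(D')$ be the set of lines of $q$ that meet $D'$.
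Then $Y'\cup D$ is independent exactly when
$$(r-\ell)+|D'|+(\ell-|\Gamma(D')|)\le r\quad\text{for all }D'\subseteq D.$$
This is Hall's condition $|D'|\le|\Gamma(D')|$.
It holds exactly when $D$ consists of some number $k$ of elements of $G$ that agree with $h_q$, together with $\ell-k$ elements from outside $G$ that lie on distinct lines.
With $a=a_q(b|_G)$, there are $\binom ak\sigma_{\ell-k}(w_{q,1},\dots,w_{q,\ell})$ such sets for each $k$.
The formula follows with $W_q=\binom{|Y_q|}{r-\ell}\prod_jw_{q,j}$.
This count is positive, so the rank is $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $b$ be uniform, and run an $s$-bit algorithm on $A_b$.
A decoder who holds the memory state can continue the run with any $Y_q$.
Since $\sum_jw_{q,j}=N-m$, Cauchy--Schwarz and Lemma~\ref{lem:random}(i) give
\begin{equation}\label{eq:theta}
\frac{\ell^2}{N-m}\le\theta_q\le\frac{2\ell^2}{N-m}.
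\end{equation}

\emph{Sampling.}
Take $m=1$ and $K=\lfloor\ell^2/100\rfloor$, so that $\theta_q\ge100$.
To guess $b_x$, the decoder continues with any query $q$ of the group $\{x\}$.
It guesses $b_x=h_q(x)$ exactly when the output contains $(x,h_q(x))$.
If $b_x\ne h_q(x)$, no basis of the stream contains this element.
If $b_x=h_q(x)$, a fraction $\theta_q/(1+\theta_q)$ of the full bases contain it, by Lemma~\ref{lem:count}.
By Lemma~\ref{lem:full}, the guess is wrong with probability at most $1/3+1/101+1/N\le0.35$.
Fact~\ref{fact:index} gives $s=\Omega(N)=\Omega(r^2/\log^2r)$.

\emph{Counting.}
Take $c\le1/900$, $m=\lfloor(900\epsilon)^{-2}\rfloor$ and $K=\ell^2$.
Then $1/N\le\epsilon$, and $1/m\le\theta_q\le3/m$ by~\eqref{eq:theta}.
For integers $0\le a<a'\le m$, we have $f_q(a')-f_q(a)\ge\theta_q(a'-a)$ and $f_q(a')\le\eu^{m\theta_q}$.
Hence
\begin{equation}\label{eq:slope}
\ln f_q(a')-\ln f_q(a)\ge\frac{f_q(a')-f_q(a)}{f_q(a')}\ge\frac{a'-a}{\eu^3m}.
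\end{equation}

By taking the median of $O(1)$ independent copies, we may assume that the algorithm succeeds with probability $0.999$.
The decoder computes an estimate $\widehat Z_q$ for every query.
Say that $b'\in\{0,1\}^G$ \emph{fits} a query $q$ of $G$ if
$$\big|\ln\widehat Z_q-\ln\big(W_qf_q(a_q(b'))\big)\big|\le3\epsilon.$$
By Lemmas~\ref{lem:full} and~\ref{lem:count}, the true string $b|_G$ fits $q$ whenever the estimate is successful.
By Markov's inequality, with probability at least $0.98$ it fits more than $19/20$ of the queries of $G$.
The decoder outputs any string $b'$ that fits more than $19/20$ of them, if there is one.

Suppose that $b|_G$ and $b'$ both fit that many queries and differ in at least $m/10$ coordinates.
By Lemma~\ref{lem:random}(ii), they both fit some query with $|a_q(b|_G)-a_q(b')|\ge\sqrt m/7$.
Then~\eqref{eq:slope} gives $6\epsilon\ge1/(7\eu^3\sqrt m)>1/(150\sqrt m)$, contrary to the choice of $m$.
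So the decoder's average error is at most $0.1+0.02$.
Fact~\ref{fact:index} gives $s=\Omega(N)=\Omega(\ell^2m)$, which is the stated bound.
\end{proof}

The same mechanism already occurs in a classical family of linear matroids.

\begin{theorem}\label{thm:binary}
For all large $k$ and $r=3^k+1$, there is a binary matroid of rank $r$ on $\mathrm{poly}(r)$ elements, known in advance, for which sampling within total variation distance $1/5$ needs $\Omega(r^{\log_34})$ bits.
\end{theorem}
\begin{proof}
Take the projective plane over the field with $d=2^k$ elements, which has $N=d^2+d+1$ points.
Represent each point by its incidence vector with the lines, over $\mathbb{F}_2$.
These vectors span a space of dimension $3^k+1$~\cite{GM66}.
Give each point $x$ two parallel elements $(x,0)$ and $(x,1)$, and define $A_b$ as before.

For a point $x$, project this space onto the coordinates of the $d+1$ lines through $x$.
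The point $x$ maps to the all-ones vector.
Each unit vector is the image of exactly $d$ other points.
Let $Y_x$ consist of $2rN^2$ copies of each vector in a basis of the kernel.
The ground set consists of all elements $(x,0)$ and $(x,1)$ and all sets $Y_x$.

After contracting $Y_x$, the set $A_b$ has $d^{d+1}$ bases that avoid $(x,b_x)$ and $(d+1)d^d$ bases that contain it.
So more than half of the full bases of $A_b\cup Y_x$ contain $(x,b_x)$.
The decoder continues with $Y_x$.
It reads $b_x$ from the output if the output contains exactly one element of $x$, and guesses at random otherwise.
By Lemma~\ref{lem:full}, it is right with probability at least $3/4-1/N-1/5\ge0.54$.
Fact~\ref{fact:index} gives $s=\Omega(4^k)$.
\end{proof}

\section{Log-Concave Distributions}\label{sec:lc}

We now prove Theorem~\ref{thm:lcintro}.
Here $g(z)=\sum_S\mu(S)z^S$, where $S$ ranges over the $r$-subsets of the prefix, and $Z=g(\one)$.
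The marginal of $i$ under weights $z$ is $m_i(z)=z_i\partial_ig(z)/g(z)$.
We run Algorithm~\ref{alg:main} with $m_i(y)$ as the score, and report $S$ with probability $\mu(S)y^S/g(y)$.
These scores sum to $r$.
The chosen element has score less than $1$, so $g(y)$ stays positive.
We make no claim about running time in this section.

\begin{theorem}\label{thm:lcupper}
Let $\eta\in(0,1)$ and $L=\lceil24r2^r/\eta^2\rceil$.
Under the assumptions of Theorem~\ref{thm:lcintro}, for every fixed prefix of length at least $r$, we have $\E|\widehat Z-Z|\le\eta Z$, and the reported set is within total variation distance $\eta$ of $\mu/Z$.
\end{theorem}

We use the theory of Br\"and\'en and Huh~\cite{BH20}.
A homogeneous polynomial of degree $r\ge2$ with nonnegative coefficients is \emph{Lorentzian} if it has two properties.
First, its support is M-convex: if $\alpha,\beta$ are in the support and $\alpha_i>\beta_i$, then $\alpha-e_i+e_j$ is in the support for some $j$ with $\alpha_j<\beta_j$.
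Second, the Hessian of each partial derivative of order $r-2$ has at most one positive eigenvalue.

\begin{fact}[\cite{BH20}; see also {\cite[Lemma 7]{AD20}}]\label{fact:lor}
A multiaffine homogeneous polynomial with nonnegative coefficients is log-concave on the positive orthant if and only if it is Lorentzian.
The Lorentzian property is preserved by substituting nonnegative linear forms for the variables.
It is also preserved by polarization, which for a variable $u$ of degree at most $n$ replaces each $u^a$ by $\sigma_a(u_1,\dots,u_n)/\binom na$.
\end{fact}

Both bounds come from polynomials in three variables of the form
\begin{equation}\label{eq:three}
P(u,v,t)=\sum_{j=0}^rk_j\frac{u^{r-j}v^j}{(r-j)!\,j!}+t\sum_{j=0}^{r-1}h_j\frac{u^{r-1-j}v^j}{(r-1-j)!\,j!}.
\end{equation}
For $0\le j\le r-2$, the Hessian of $\partial_u^{r-2-j}\partial_v^jP$ in the variables $(t,u,v)$ is
$$H_j=\begin{pmatrix}0&h_j&h_{j+1}\\h_j&k_j&k_{j+1}\\h_{j+1}&k_{j+1}&k_{j+2}\end{pmatrix},\qquad\det H_j=2h_jh_{j+1}k_{j+1}-h_j^2k_{j+2}-h_{j+1}^2k_j.$$

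\begin{lemma}\label{lem:growth}
Let $y,y'\ge0$ vanish at $i$, and let $g(y)>0$.
Then
$$\frac{\partial_ig(y+y')}{g(y+y')}\le\frac{2^{r-1}}r\cdot\frac{\partial_ig(y)}{g(y)}.$$
\end{lemma}
\begin{proof}
The polynomial $P=g(uy+vy'+te_i)$ is Lorentzian, has the form~\eqref{eq:three}, and has $k_0>0$.
We show by induction that $h_j\le2^j(h_0/k_0)k_j$.

The step from $j$ to $j+1$ is trivial if $h_{j+1}=0$, so assume that $h_{j+1}>0$.
Two exchanges with the monomial $u^r$ show that $k_{j+1}>0$ and $k_j>0$.
The matrix $H_j$ has nonnegative trace and at most one positive eigenvalue, so $\det H_j\ge0$.
Hence $h_{j+1}k_j\le2h_jk_{j+1}$, which completes the step.

Since $2^j(r-j)\le2^{r-1}$, summing over $j$ gives $\partial_ig(y+y')\le2^{r-1}(h_0/k_0)\,g(y+y')$.
Finally, $\partial_ig(y)/g(y)=rh_0/k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcupper}]
Let $z$ equal $y$ on the elements that have arrived and $1$ on the rest of the prefix, as before.
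This time we do not stop the process.
When $i$ is chosen, its odds $m_i(y)/(1-m_i(y))$ are at most $2r/L$.
Apply Lemma~\ref{lem:growth} to the stored weights without $i$ and the indicator of the elements still to come.
It shows that $m:=m_i(z)\le\gamma:=2^r/L\le1/2$.

A toss multiplies $g(z)$ by $1+m$ on heads and by $1-m$ on tails.
Let $\mathbb{P}$ be the law of the run.
Let $\mathbb{P}^*$ be the law of the run in which heads has probability $(1+m)/2$.
Under both laws the number of tosses has finite mean, and on complete runs $d\mathbb{P}^*/d\mathbb{P}=\widehat Z/Z$.

Under $\mathbb{P}^*$, each ratio $\mu(S)z^S/g(z)$ is a bounded martingale, because $z^S$ is affine in each coordinate.
So under $\mathbb{P}^*$ the reported set has law exactly $\mu/Z$, and every marginal $m_a(z)$ is a martingale.

Let $\psi(x)=x^2$ on $[0,2\gamma]$, and continue $\psi$ along its tangent beyond $2\gamma$.
This function is convex, and $\Psi=\sum_a\psi(m_a(z))$ lies in $[0,4\gamma r]$.
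In a toss for $i$, the marginal of $i$ moves from $m$ to $2m/(1+m)\le2\gamma$ or to $0$.
So under $\mathbb{P}^*$ its term in $\Psi$ grows in expectation by $m^2(1-m)/(1+m)\ge m^2/3$.
No other term decreases in expectation.
Therefore $\E^*\sum m^2\le12\gamma r$, where the sum is over all tosses.

A toss contributes $\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)\le m^2$ to the relative entropy.
Hence $\mathrm{KL}(\mathbb{P}^*\,\|\,\mathbb{P})\le12\gamma r\le\eta^2/2$.
By Pinsker's inequality, the two laws are within total variation distance $\eta/2$.
This proves the claim about sampling.
The quantity $\E|\widehat Z/Z-1|$ is twice this distance, which proves the other claim.
\end{proof}

The factor $2$ lost in each step of Lemma~\ref{lem:growth} can be nearly attained in all steps at once.

\begin{lemma}\label{lem:boost}
Let $N\ge r\ge2$, let $V$ and $Y$ be disjoint sets with $|V|=2N$ and $|Y|=r-1$, and let $i\in V$.
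There is a positive weight function $\mu$ on the $r$-subsets of $V\cup Y$, with log-concave generating polynomial, such that:
\begin{enumerate}
\item[(i)] $\mu$ has the same value on all $r$-subsets of $V$, and this value does not depend on $i$;
\item[(ii)] $\mu(Y+a)$ has a common value $\omega$ for all $a\in V-i$, and $\mu(Y+i)\ge2^{r-2}\omega$;
\item[(iii)] the sets that do not contain $Y$ have total weight at most $\omega/1000$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda=2-1/r$ and $\tau=\lambda(2-\lambda)\in(0,1)$, and let $\beta>0$.
In~\eqref{eq:three}, take $k_r=0$ and
$$k_j=\beta^j\tau^{j(j-1)/2},\qquad h_j=\frac{\lambda^jk_j}{2N-r}\qquad(0\le j\le r-1).$$
The support is the set of all exponents of degree $r$ in a box, so it is M-convex.
We have
$$\det H_j=(h_j/k_j)^2\,k_j\,(\tau k_{j+1}^2-k_jk_{j+2})\ge0.$$
The leading $2\times2$ minor of $H_j$ is negative, so $H_j$ has both a positive and a negative eigenvalue.
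The sign of the determinant shows that the third eigenvalue is not positive.
The remaining nonzero Hessians, which involve one derivative in $t$, have the $2\times2$ block with determinant $h_jh_{j+2}-h_{j+1}^2<0$ and are zero elsewhere.
So $P$ is Lorentzian.

Polarize $u$ into the $2N-1$ elements of $V-i$ and $v$ into the elements of $Y$, and let $t$ stand for $i$.
By Fact~\ref{fact:lor}, the coefficients define a weight function $\mu$ with log-concave generating polynomial.
The weight of a set depends only on its number $j$ of elements in $Y$ and on whether it contains $i$.
For a given $j$, the ratio of the weight with $i$ to the weight without $i$ is
$$\frac{h_j}{k_j}\cdot\frac{(r-j)!\binom{2N-1}{r-j}}{(r-1-j)!\binom{2N-1}{r-1-j}}=\lambda^j\,\frac{2N-r+j}{2N-r}.$$
This equals $1$ at $j=0$, which gives (i).
At $j=r-1$ it is at least $\lambda^{r-1}\ge2^{r-2}$, which gives (ii).
The weights at level $j$ are proportional to $\beta^j$, so (iii) holds for large $\beta$.
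\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcintro}]
The upper bound is Theorem~\ref{thm:lcupper} with $\eta=1/6$, together with Markov's inequality.

For the lower bound, let $N=\min\{n-r+1,\lfloor2^r/400\rfloor\}$ and $V=[N]\times\{0,1\}$.
Stream $A_b$ and then $Y$, using the weight function of Lemma~\ref{lem:boost} with $i=(x,1)$.
By (i), no evaluation made before $Y$ arrives depends on $x$.
So the memory state after $A_b$ is the same for all $x$, and a decoder can continue from it for any $x$.

If $b_x=0$, then $Z\le(N+0.001)\omega$, and no set in the stream contains $i$.
If $b_x=1$, then $Z\ge2^{r-2}\omega\ge100N\omega$, and a sample from $\mu/Z$ contains $i$ with probability at least $100/101$.
So a factor-$2$ estimate, or a sample within distance $1/3$, reveals $b_x$ with error probability at most $0.35$.
Fact~\ref{fact:index} gives $s=\Omega(N)=\Omega(\min\{n,2^r\})$.
\end{proof}

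\begin{thebibliography}{99}

\bibitem{AD20}
N.~Anari and M.~Derezi\'nski.
Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases.
In \emph{FOCS}, 2020. arXiv:2004.09079.

\bibitem{ALOV19}
N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid.
In \emph{STOC}, 2019.

\bibitem{ALOVV21}
N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong.
Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests.
In \emph{STOC}, 2021. arXiv:2004.07220.

\bibitem{ALV22}
N.~Anari, Y.~P. Liu, and T.-D. Vuong.
Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence.
In \emph{FOCS}, 2022. arXiv:2204.02570.

\bibitem{AOV18}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant.
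Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids.
In \emph{FOCS}, 2018.

\bibitem{BaH18}
M.-F. Balcan and N.~J.~A. Harvey.
Submodular functions: learnability, structure, and optimization.
\emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem{BH20}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Annals of Mathematics}, 192(3), 2020.

\bibitem{BFLRS20}
V.~Braverman, D.~Feldman, H.~Lang, D.~Rus, and A.~Statman.
Sparse coresets for SVD on infinite streams.
arXiv:2002.06296, 2020.

\bibitem{DN03}
I.~Dinur and K.~Nissim.
Revealing information while preserving privacy.
In \emph{PODS}, 2003.

\bibitem{DPPR17}
D.~Durfee, J.~Peebles, R.~Peng, and A.~B. Rao.
Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees.
In \emph{FOCS}, 2017.

\bibitem{Edm70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
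In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{Fuj80}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Mathematics of Operations Research}, 5(2), 1980.

\bibitem{GM66}
R.~L. Graham and F.~J. MacWilliams.
On the number of information symbols in difference-set cyclic codes.
\emph{Bell System Technical Journal}, 45(7), 1966.

\bibitem{HX23}
J.~Hu and J.~Xiao.
Intersection theoretic inequalities via Lorentzian polynomials.
Preprint, 2023.

\bibitem{HSW22}
J.~Huh, B.~Schr\"oter, and B.~Wang.
Correlation bounds for fields and matroids.
\emph{Journal of the European Mathematical Society}, 24(4), 2022.

\bibitem{Kale18}
S.~Kale.
Small space stream summary for matroid center.
arXiv:1810.06267, 2018.

\bibitem{Kar98}
D.~R. Karger.
Random sampling and greedy sparsification for matroid optimization problems.
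\emph{Mathematical Programming}, 82, 1998.

\bibitem{KL13}
J.~A. Kelner and A.~Levin.
Spectral sparsification in the semi-streaming setting.
\emph{Theory of Computing Systems}, 53(2), 2013.

\bibitem{KPPS17}
R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva.
A framework for analyzing resparsification algorithms.
In \emph{SODA}, 2017. arXiv:1611.06940.

\bibitem{Qua24}
K.~Quanrud.
Quotient sparsification for submodular functions.
In \emph{SODA}, 2024.

\bibitem{Vit85}
J.~S. Vitter.
Random sampling with a reservoir.
\emph{ACM Transactions on Mathematical Software}, 11(1), 1985.

\end{thebibliography}

\end{document}
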